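# Robust Subspace Tracking with Missing Data and Outliers: Within $1+\varepsilon$ of the Global Minimum in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence theorem for PETRELS-ADMM leads to a stationary point of an expected Huber loss. It bounds neither the loss at that point nor the time needed to approach it. We give a one-pass algorithm that reaches $(1+\varepsilon)$ times the *global* minimum of this loss, up to an additive error $\eta$ per entry, without increasing the rank. The result holds for every bounded data distribution and every initial estimate. Entries are observed independently given the data, with probabilities that may depend on the data and are at least $p$. For fixed rank, $\varepsilon$ and $p$, the running time is polynomial in the dimension and in $1/\eta$. The number of samples is $\widetilde O(1/\eta)$, independent of the dimension and optimal in $\eta$ up to logarithms. A second implementation needs only linear memory. As a by-product, we obtain an approximation scheme for entrywise low-rank approximation under the Huber loss and under $\ell_q$ for every finite $q\ge1$.

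**Index Terms**—Robust subspace tracking, missing data, outliers, Huber loss, global convergence.

## I. Introduction

A robust subspace tracker maintains a basis $U\in\mathbb R^{n\times r}$ for a stream of incomplete and corrupted vectors. The PETRELS-ADMM method of Thanh, Dung, Trung and Abed-Meraim [1] has two stages. It first estimates the coefficients and outliers of the new vector, and then updates the rows of $U$ separately. The main theorem of [1] states that, for a stationary stream, the estimates converge to a stationary point of the expected loss.

Such a point can be far from optimal, and exact minimization of the $\ell_1$ limit of this loss is NP-hard already for $r=1$ [2]. We show that any fixed relative accuracy can nevertheless be reached in polynomial time when the rank and the observation rate are fixed.

### A. Related Works

PETRELS [3] and GRASTA [4] are the main predecessors of [1], whose analysis follows Mairal et al. [5]. Later work provides rates of stationarity for stochastic majorization-minimization [6] and convergence of stochastic gradient iterates under a Łojasiewicz inequality [7].

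Global guarantees have required additional structure. Examples are conditions that link the limit to a nuclear-norm problem [8], [9], global gradient domination [10], and a generative model with incoherence and few missing or corrupted entries [11]. Gogate et al. [12] study online weighted low-rank approximation with strictly positive weights.

The closest results for arbitrary data concern complete matrices.

- Ban et al. [13] obtain a factor $1+\varepsilon$ for the entrywise $\ell_q$ loss with $0<q<2$, in time $n^{\mathrm{poly}(r/\varepsilon)}$ for polynomially bounded integer entries. For $q>2$ their factor is $3+\varepsilon$.
- The schemes in [14], [15] have an additive error proportional to the size of the input matrix, and [14] also increases the rank.
- For the Huber loss, Song, Woodruff and Zhong [16] and Woodruff and Yasuda [17] obtain factors polynomial in $r$, which is $O(r)$ in [17]. Their running times are polynomial in $r$ as well, but their output rank exceeds $r$ by logarithmic factors.

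With missing entries, the relative-error algorithms of [18] concern the squared loss and structured weight matrices.

### B. Contributions

We replace asymptotic stationarity by the finite-sample bound
$$F(U)\le(1+\varepsilon)\min F+\eta ,$$
where $F$ is the expected loss per entry. We assume no signal model, incoherence, spectral gap or bound on the outlier density. We are not aware of an earlier polynomial-time $(1+\varepsilon)$ guarantee at rank $r$ for the entrywise Huber loss, even with complete data.

Several ingredients are borrowed. Guessing the solution on a random sample goes back to [19], and [13] guesses a sketch of it. Repeating an additive approximation on the residual is the idea of adaptive sampling [20]; see also [14]. Dyadic grouping by cost comes from [21], peeling from [22], and barycentric spanners from [23].

The Huber loss is not homogeneous, so row sampling has to cover logarithmically many scales (compare [24]). Guessing every sampled row to full precision would take quasi-polynomial time. Our main step is to guess one parallelotope per scale, each relative to the preceding one. Every parallelotope and every sampled row then costs a number of bits independent of $n$ and $\eta$. A peeling argument controls the missing entries at all scales simultaneously.

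The algorithm has the same two stages as [1], but it is not the PETRELS-ADMM recursion. The degree of its running time is very large, and we make no practical claim.

## II. Problem Formulation

### A. Robust Subspace Tracking

Let $x\in\mathbb R^n$ be a complete data vector, including noise and outliers. We observe a mask $P=\operatorname{diag}(P_1,\dots,P_n)$ with $P_i\in\{0,1\}$, together with $Px$. The loss in [1] is
$$\min_{w,s}\ \|P(Uw+s-x)\|_2^2+\rho\|s\|_1 .$$
Eliminating $s$, and writing $u_i^\top$ for the rows of $U$, gives
$$\ell(U,P,x)=\min_{w\in\mathcal W}\sum_{i=1}^nP_iH(x_i-u_i^\top w).\tag{1}$$
Here $H(y)=\min_s\{(y-s)^2+\rho|s|\}$ is the Huber function and $\mathcal W$ is the set of admissible coefficients. Let $w(U,P,x)$ denote a minimizer in (1). Ties are always broken lexicographically. Put
$$f(U)=\mathbb E\,\ell(U,P,x),\qquad f^*=\min_{U\in\mathcal U}f(U),\qquad F=f/n,\qquad F^*=f^*/n .$$

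### B. Assumptions

As in [1], the data, bases and coefficients are bounded.

**(A-1)** The pairs $(P,x)$ in the stream are i.i.d. and $\|x\|_\infty\le1$. We take $\mathcal U=[-1,1]^{n\times r}$ and $\mathcal W=\{w:\|w\|_1\le1\}$.

**(A-2)** The function $H$ is even and convex, with $H(0)=0$ and $H(1)=1$. For some $q\ge1$, we have $H(cy)\le c^qH(y)$ whenever $c\ge1$.

**(A-3)** Given $x$, the variables $P_1,\dots,P_n$ are independent, and $\Pr(P_i=1\mid x)\ge p>0$.

The set $\mathcal U$ contains every orthonormal basis. A general bound $b$ on $\|x\|_\infty$ and $\|w\|_1$ reduces to (A-1) after dividing by $b$ and replacing $H(y)$ with $H(by)/H(b)$. After this normalization, the Huber function satisfies (A-2) with $q=2$ for every $\rho>0$. The loss $|y|^q$ also satisfies (A-2).

Throughout, constants in $O(\cdot)$ depend only on $q$. Arithmetic operations, evaluations of $H$ and uniform random draws have unit cost.

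## III. Proposed Algorithm

Fix $\varepsilon,\eta,\delta\in(0,1/2]$, with $1/\eta$ a power of two. Set
$$d=2r,\qquad \pi=p^{r+1},\qquad \beta=(4d)^q,\qquad R=\beta^2/\pi .$$
Let $K$ be the least power of two with $K\ge R^4/\varepsilon$, and put
$$\theta=K^{-5},\qquad m=\lceil\theta^{-2q}\rceil,\qquad A=\log_2(1/\eta)+\lceil q\rceil .$$

Rows are selected from the grid $\mathcal D=(\eta\mathbb Z\cap[-1,1])^r$. We also replace $\mathcal W$ by $\mathcal W\cap(\eta/r)\mathbb Z^r$, so that minimization over $w$ is a finite enumeration. Rounding towards zero and Proposition 1 show that this replacement changes $F$ by $O(\eta)$, uniformly on $\mathcal U$. The algorithm and Lemmas 1–4 refer to this finite $\mathcal W$.

The algorithm performs $M$ rounds from an arbitrary $\hat U\in\mathcal U$. Each round makes $J$ independent guesses. An *estimate* of an expectation is an average over $N$ new samples. The values of $J$, $M$ and $N$ are given in (11) and (12). We now describe one round.

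### A. Screening the Masks

Let $V$ have $n$ rows and at most $r+1$ columns. Partition its nonzero rows into *layers* as follows. Among the remaining rows, select at most $r+1$ that express every remaining row with coefficients in $[-2,2]$ (Proposition 2). Remove them as the next layer, and repeat.

Let $T_k(V)$ be the set of indices in the first $k$ layers. Let $\mathcal G_k(V)$ be the set of masks such that, for every layer number $j>k$, at least $\pi j/2$ of the first $j$ layers are completely observed.

The round uses $\mathcal G=\mathcal G_{K^2}(\hat U)$, and $1_{\mathcal G}$ denotes the indicator of $P\in\mathcal G$. For a sample $(P,x)$, write
$$\hat w=w(\hat U,P,x),\qquad e=x-\hat U\hat w,\qquad h=\sum_iP_iH(e_i),\qquad z(w)=(-\hat w,w)\in\mathbb R^d .$$
For any $u\in\mathbb R^r$,
$$x_i-u^\top w=e_i-(\hat u_i,u)^\top z(w).\tag{2}$$

**Step 1.** Compute estimates $\tilde c_i$ of the row costs $c_i=\mathbb E[P_iH(e_i)]$.

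### B. Coefficient Estimation

**Step 2.** A guess consists of the following choices.

(a) *Exceptional rows.* If $n>K^3/\eta$, set $T=\emptyset$. Otherwise draw $T$ uniformly from the subsets of $\{1,\dots,n\}$ of size at most $K^3$. For each $i\in T$, draw $\tilde u_i$ uniformly from $\mathcal D$.

(b) *Parallelotopes.* Set $Q_A=I_d$. For $a=A,\dots,1$, set $Q_{a-1}=Q_a\Xi_a$, with $\Xi_a$ uniform on $[-2,2]^{d\times d}$. Define
$$\mathcal B_a=Q_a[-2,2]^d,\qquad \|z\|_{(a)}=\max_{v\in\mathcal B_a}|v^\top z|=2\|Q_a^\top z\|_1 .$$

(c) *Levels.* For $i\notin T$, let $a_0(i)$ be the least $a\ge0$ such that $2^a\eta\ge\tilde c_i$ and $(\hat u_i,u)\in\mathcal B_a$ for some $u\in[-1,1]^r$. The value $a=A$ always qualifies. Put
$$a(i)=\min\{A,\ a_0(i)+\log_2K\},\qquad I_a=\{i\notin T:a(i)=a\},\qquad n_a=|I_a| .$$

(d) *Anchors.* From each nonempty $I_a$, draw indices $i_{a1},\dots,i_{am}$ uniformly with replacement. For each of them, set $\tilde v_{ak}=Q_a\tilde\xi_{ak}$, with $\tilde\xi_{ak}$ uniform on $[-2,2]^d$.

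A guess assigns a coefficient vector to every sample. Define
$$g_T(w)=\sum_{i\in T}P_iH(x_i-\tilde u_i^\top w),\qquad \Pi(w)=g_T(w)+\sum_an_aH\big(\|z(w)\|_{(a)}\big),$$
$$\Lambda=K^2\Big(h+\min_{\mathcal W}\Pi\Big),\qquad \mathcal W'=\{w\in\mathcal W:\Pi(w)\le\Lambda\}.$$
The vector $\tilde w$ is the minimizer over $\mathcal W'$ of
$$\tilde g(w)=g_T(w)+\sum_a\frac{n_a}m\sum_{k=1}^mP_{i_{ak}}H\big(e_{i_{ak}}-\tilde v_{ak}^\top z(w)\big).$$
It depends only on observed entries.

### C. Subspace Estimation

**Step 3.** For each guess, each row $i$ and each $u\in\mathcal D$, estimate
$$\kappa_i(u)=\mathbb E\big[1_{\mathcal G}P_iH(x_i-u^\top\tilde w)\big].$$
Form a candidate $U'$ whose $i$-th row minimizes this estimate.

**Step 4.** Compute estimates $\tilde F$ of $F$ at $\hat U$ and at all candidates. The candidate $U'$ with the smallest estimate replaces $\hat U$ if
$$\frac{\tilde F(U')+\eta}{1-\varepsilon}\le\frac{\tilde F(\hat U)-\eta}{1+\varepsilon}.\tag{3}$$

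There are two implementations, and both read each sample once. In the *parallel* one, all estimates within a step share one block of $N$ samples. The *serial* one treats one guess and one grid point at a time, using a new block shared by the $n$ rows. It retains only the best rows and the best candidate found so far.

The *unscreened* variant lets $\mathcal G$ contain all masks and uses $p=1$ in the parameters.

## IV. Theoretical Analysis

**Theorem 1.** *Assume (A-1)–(A-3), and let $\varepsilon,\eta,\delta\in(0,1/2]$. Run the algorithm from any initial estimate, with $\varepsilon$ and $\eta$ reduced by suitable factors $O(1)$. With probability at least $1-\delta$, its output $U\in\mathcal U$ satisfies*
$$F(U)\le(1+\varepsilon)F^*+\eta .$$
*For a number $C\le(2r/(\varepsilon p^r))^{O(1)}$, the following hold.*

1. *Either implementation takes at most $n^2\eta^{-C}\log^2(1/\delta)$ operations.*
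2. *The parallel implementation uses at most $C\eta^{-1}\log^2(1/(\eta\delta))$ samples.*
3. *The serial implementation stores $O(nr)+C\log(1/\eta)$ numbers and uses at most $\eta^{-C}\log^2(1/\delta)$ samples.*

*Without (A-3), the unscreened variant satisfies $F(U)\le F^*+\varepsilon+\eta$, with the same probability and with the costs for $p=1$.*

The proof has four parts. We first show that the observed entries control the missing ones outside a bounded number of rows.

**Lemma 1.** *Assume (A-1)–(A-3). Let $V$ have rows $v_i^\top$ and at most $r+1$ columns. It may depend on $x$.*

*(P-1) For $P\in\mathcal G_k(V)$ and every $z$,*
$$\sum_{i\notin T_k(V)}H(v_i^\top z)\le R\sum_iP_iH(v_i^\top z).$$

*(P-2) We have $\Pr(\mathcal G_{K^2}(V)\mid x)\ge1-1/K$ and $\Pr(\mathcal G_0(V)\mid x)\ge\pi/2$.*

*(P-3) Every fixed $U\in\mathcal U$ satisfies $\mathbb E\,\ell(U,I,x)\le R^2f(U)$. Moreover, for $P\in\mathcal G_k(U)$,*
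$$\sum_{i\notin T_k(U)}H\big(x_i-u_i^\top w(U,P,x)\big)=O(R)\,\ell(U,I,x).$$

Now fix a round and condition on its initial estimate $\hat U$. Put $\Gamma=f(\hat U)+\eta n$. For the unscreened variant, put $\Gamma=2^{q+1}n$ instead. In both cases
$$f^*+\eta n\le f(\hat U)+\eta n\le\Gamma ,$$
and the next three lemmas cover both. The second part of the proof provides a nearly optimal reference solution whose difference from the current one is controlled.

**Lemma 2.** *There exist $U^*$ with rows in $\mathcal D$, a set $T^\circ$ that can be drawn in Step 2(a), and a function $w^\circ(P,x)\in\mathcal W$ such that*
$$\mathbb E\sum_iP_iH(x_i-u_i^{*\top}w^\circ)\le f^*+O(\varepsilon\Gamma+\eta n),\tag{4}$$
$$\sum_{i\notin T^\circ}\varphi(v_i^*)=O(R^3\Gamma),\tag{5}$$
*where $v_i^*=(\hat u_i,u_i^*)$ and $\varphi(v)=\mathbb E[1_{\mathcal G}H(v^\top z(w^\circ))]$.*

The third part shows that a guess is as useful as this reference solution with inverse polynomial probability.

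**Lemma 3.** *Suppose that*
$$\sum_i|\tilde c_i-c_i|\le\varepsilon\Gamma+2^{q+2}\eta n.\tag{6}$$
*With probability at least $1/J$, a guess admits $U^\circ\in\mathcal U$ such that*
$$\sum_i\kappa_i(u_i^\circ)\le f^*+O(\varepsilon\Gamma+\eta n).$$
*Here $J\le\eta^{-K^{O(1)}}$.*

The last part returns to the loss $f$.

**Lemma 4.** *With probability at least $1/8$, some candidate of the round satisfies $f(U')\le f^*+O(\varepsilon\Gamma+\eta n)$.*

For an infinite stream, apply Theorem 1 successively with $\eta=\delta=2^{-j}$, $j\ge1$. Let $U_t$ be the latest output available after $t$ samples.

**Corollary 1.** *Under (A-1)–(A-3), the parallel implementation satisfies, almost surely for all large $t$,*
$$F(U_t)\le(1+\varepsilon)F^*+C'\,\frac{\log^2t}{t},$$
*where $C'$ depends only on $r,\varepsilon,p,q$. For the serial implementation the last term is $C't^{-1/C'}$.*

*For arbitrary masks, the unscreened variant with $\varepsilon=2^{-j}$ satisfies $f(U_t)\to f^*$ almost surely. Every limit point of $U_t$ is then a global minimizer.*

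**Corollary 2.** *Let $H$ satisfy (A-2), and let $X\in\mathbb Z^{n\times n'}$ have entries of modulus at most $\Delta\ge1$. In $(2nn'\Delta)^{(2r/\varepsilon)^{O(1)}}$ operations one can find a matrix $L$ of rank at most $r$ such that, with probability at least $0.99$,*
$$\sum_{i,j}H(X_{ij}-L_{ij})\le(1+\varepsilon)\min_{\operatorname{rank}L'\le r}\sum_{i,j}H(X_{ij}-L'_{ij}).$$

For $H(y)=|y|^q$ with $q<2$, Corollary 2 recovers the guarantee of [13]. For $q>2$ it lowers the factor in [13] from $3+\varepsilon$ to $1+\varepsilon$.

*Remark 1 (order $1/\eta$ samples are necessary).* Take $r=1$, $p=1$ and $n$ even. Let $x=0$ with probability $1-1/(2t)$. Otherwise let $x=(\mathbf 1,\sigma\mathbf 1)$, where the two blocks have equal length and $\sigma$ is a fixed unknown sign. Then $F^*=0$.

Pair row $i$ with row $i+n/2$. For any $U$, each pair incurs loss at least one for at least one sign. Hence $F(U)\ge1/(8t)$ for at least one sign. With probability at least $1/2$, the first $t$ samples vanish and reveal nothing about $\sigma$. For one of the signs, any estimator therefore has $F(U)\ge1/(8t)$ with probability at least $1/4$.

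*Remark 2 (dependence on $\varepsilon$).* Rank-one $\ell_1$ approximation of a $\pm1$ matrix is NP-hard and has an optimum with $\pm1$ factors [2], so its value is an integer. For $\rho\le2$, the normalized Huber function is within $\rho/2$ of $|y|$ on $[-2,2]$. Inverse polynomial values of $\varepsilon,\eta,\rho$ would thus determine this integer. The running time cannot be polynomial in $1/\varepsilon$ as well, uniformly in $\rho$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## V. Proof of Lemma 1

**(P-1)** Assign each layer $j>k$ to the $\lceil\pi j/2\rceil$-th completely observed layer. Since $P\in\mathcal G_k(V)$, that layer exists and its number is at most $j$. Each observed layer receives at most $\lceil2/\pi\rceil\le3/\pi$ layers, hence at most $6r/\pi$ rows.

A row $v_i$ assigned to a layer $\mathcal L$ is a combination of the rows of $\mathcal L$ with coefficients in $[-2,2]$. By Proposition 1,
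$$H(v_i^\top z)\le\beta\sum_{l\in\mathcal L}H(v_l^\top z).$$
Summing proves the claim, because $6r\beta/\pi\le R$ and zero rows contribute nothing.

**(P-2)** Given $x$, the layers are completely observed independently, each with probability at least $\pi$. The events in question are increasing. We may therefore replace the number of observed layers among the first $j$ by a partial sum $S_j$ of i.i.d. Bernoulli$(\pi)$ variables. Chernoff's bound and $K\ge64/\pi$ give
$$\sum_{j>K^2}\Pr(S_j<\pi j/2)\le\frac8\pi e^{-\pi K^2/8}\le\frac1K .$$
The sequence $1-S_j/j$ is a nonnegative reverse martingale with mean $1-\pi$. Doob's inequality gives
$$\Pr(\exists j\ge1:S_j<\pi j/2)\le\frac{1-\pi}{1-\pi/2}\le1-\frac\pi2 .$$

**(P-3)** Write $w_P=w(U,P,x)$ and $w_I=w(U,I,x)$. Apply (P-1) to $V=[U,x]$, with $k=0$ and $z=(-w_P,1)$. By (P-2), with conditional probability at least $\pi/2$ we have $\ell(U,I,x)\le R\,\ell(U,P,x)$. Thus
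$$\mathbb E\,\ell(U,I,x)\le(2R/\pi)f(U)\le R^2f(U).$$

Next, $U(w_I-w_P)$ is the difference of two residuals, each with masked loss at most $\ell(U,I,x)$. Hence
$$\sum_iP_iH\big(u_i^\top(w_I-w_P)\big)=O(\ell(U,I,x)).$$
Apply (P-1) to $V=U$, and use $x-Uw_P=(x-Uw_I)+U(w_I-w_P)$. ∎

## VI. Proof of Lemma 2

Round the rows of a minimizer of $f$ to $\mathcal D$, and call the result $U^*$. Then $f(U^*)\le f^*+O(\eta n)=O(\Gamma)$.

For the unscreened variant, take $T^\circ=\emptyset$ and $w^\circ=w(U^*,P,x)$. Both claims follow, since $\varphi\le H(2)\le2^q$ on $[-1,1]^d$.

Otherwise, set
$$w^\circ=\begin{cases}w(U^*,P,x),&P\in\mathcal G_{K^2}(U^*),\\ w(U^*,I,x),&\text{otherwise.}\end{cases}$$
This function is used only in the analysis, so it may depend on missing entries. By (P-2) and (P-3), the left side of (4) is at most
$$f(U^*)+K^{-1}\mathbb E\,\ell(U^*,I,x)\le(1+\varepsilon)f(U^*).$$
This proves (4).

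Let $T^\circ=T_{K^2}(\hat U)\cup T_{K^2}(U^*)$, so that $|T^\circ|\le2(r+1)K^2\le K^3$. By (2),
$$v_i^{*\top}z(w^\circ)=e_i-(x_i-u_i^{*\top}w^\circ).$$
For $P\in\mathcal G$, property (P-3) and the definition of $w^\circ$ give
$$\sum_{i\notin T^\circ}H\big(v_i^{*\top}z(w^\circ)\big)=O(R)\big(\ell(\hat U,I,x)+\ell(U^*,I,x)\big).$$
Taking expectations and using (P-3) again proves (5).

If $n>K^3/\eta$, replace $T^\circ$ by the empty set. This adds at most $2^qK^3=O(\eta n)$ to the left side of (5). ∎

## VII. Proof of Lemma 3

Fix the objects of Lemma 2. With probability at least
$$p_1=(K^3/\eta+1)^{-K^3}(\eta/3)^{rK^3},$$
Step 2(a) draws $T=T^\circ$ and $\tilde u_i=u_i^*$ for all $i\in T$. We condition on this event.

### Stage I: The parallelotopes approximate the sublevel sets of $\varphi$

The function $\varphi$ is even and convex, vanishes at zero, and satisfies $\varphi(cv)\le c^q\varphi(v)$ for $c\ge1$. Consider the symmetric convex bodies
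$$\mathcal S_a=\{v\in[-1,1]^d:\varphi(v)\le2^a\eta\},\qquad 0\le a\le A .$$
We have $\mathcal S_A=[-1,1]^d$ and $\mathcal S_{a-1}\subseteq\mathcal S_a\subseteq2\mathcal S_{a-1}$.

**(C-1)** *With probability at least $p_2=(32d^2)^{-d^2A}$, for every $a$ the columns of $Q_a$ lie in $2\mathcal S_a$ and $\mathcal S_a\subseteq\mathcal B_a$.*

*Proof.* Both properties hold for $a=A$. Suppose they hold for $a$. By Proposition 2, there is a matrix $Q$ with columns in $\mathcal S_{a-1}$ such that $\mathcal S_{a-1}\subseteq Q[-1,1]^d$. Since $\mathcal S_{a-1}\subseteq\mathcal B_a$, we can write $Q=Q_a\Xi$, with all entries of $\Xi$ in $[-2,2]$.

With probability at least $(32d^2)^{-d^2}$, all entries of $\Xi_a-\Xi$ have modulus at most $1/(8d^2)$. In that case every column of $Q_{a-1}-Q$ lies in
$$\tfrac1{4d}\mathcal S_a\subseteq\tfrac1{2d}\mathcal S_{a-1}.$$
Hence the columns of $Q_{a-1}$ lie in $2\mathcal S_{a-1}$. Also $Q_{a-1}=Q(I+E)$ with $|E_{kl}|\le1/(2d)$, so $\|(I+E)^{-1}\|_{\infty\to\infty}\le2$. It follows that
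$$\mathcal S_{a-1}\subseteq Q_{a-1}(I+E)^{-1}[-1,1]^d\subseteq\mathcal B_{a-1}.\qquad\square$$

Condition on a chain satisfying (C-1). Then $\mathcal B_a\subseteq4d\,\mathcal S_a$. Applying Jensen's inequality over the $d$ columns of $Q_a$ for the second bound, we obtain
$$\max_{\mathcal B_a}\varphi\le\beta2^a\eta,\qquad \mathbb E\big[1_{\mathcal G}H(\|z(w^\circ)\|_{(a)})\big]\le\beta2^a\eta.\tag{7}$$

### Stage II: A reference basis fits the assigned levels

For $i\notin T$, the least $a\ge0$ with $2^a\eta\ge\max\{\tilde c_i,\varphi(v_i^*)\}$ qualifies in Step 2(c), because $v_i^*\in\mathcal S_a\subseteq\mathcal B_a$. Therefore
$$2^{a_0(i)}\eta\le\eta+2\tilde c_i+2\varphi(v_i^*).$$
By (5), (6) and $\sum_ic_i=f(\hat U)$, we get $\sum_{i\notin T}2^{a(i)}\eta=O(KR^3\Gamma)$. Combining this with (4), (7) and $\beta R^3\le\varepsilon K$ yields
$$\mathbb E\big[1_{\mathcal G}(h+\Pi(w^\circ))\big]=O(\varepsilon K^2\Gamma),\qquad \mathbb E[1_{\mathcal G}\Lambda]=O(\varepsilon K^4\Gamma).\tag{8}$$

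Define $U^\circ$ as follows. If $i\in T$ or $v_i^*\in\mathcal S_{a(i)}$, keep $u_i^\circ=u_i^*$. Otherwise replace the row by some $u_i^\circ\in[-1,1]^r$ with $(\hat u_i,u_i^\circ)\in\mathcal B_{a_0(i)}$. Write
$$v_i^\circ=(\hat u_i,u_i^\circ),\qquad g(w)=\sum_iP_iH(x_i-u_i^{\circ\top}w).$$

**(C-2)** *We have $v_i^\circ\in\mathcal B_{a(i)}$ for all $i\notin T$, and*
$$\mathbb E[1_{\mathcal G}\,g(w^\circ)]\le f^*+O(\varepsilon\Gamma+\eta n).$$

*Proof.* Only replaced rows need attention. For such a row $a(i)<A$, since $\mathcal S_A$ is the whole cube. Hence
$$\varphi(v_i^*)>2^{a(i)}\eta=K2^{a_0(i)}\eta .$$
By (7), $\varphi(v_i^\circ)\le\beta2^{a_0(i)}\eta\le2^{a(i)}\eta$. Thus $v_i^\circ\in\mathcal S_{a(i)}\subseteq\mathcal B_{a(i)}$.

By (2) and $\tilde c_i\le2^{a_0(i)}\eta$, the contribution of this row to $\mathbb E[1_{\mathcal G}g(w^\circ)]$ is
$$O\big(c_i+\varphi(v_i^\circ)\big)=O\Big(|c_i-\tilde c_i|+\frac\beta K\varphi(v_i^*)\Big).$$
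These contributions sum to $O(\varepsilon\Gamma+\eta n)$ by (5) and (6). The remaining rows are covered by (4). $\square$

### Stage III: Restricting the coefficients costs little

By (2) and (C-2), $g(w)=O(h+\Pi(w))$ for all $w\in\mathcal W$. If $w^\circ\notin\mathcal W'$, then $h+\min\Pi<\Pi(w^\circ)/K^2$, while a minimizer of $\Pi$ always belongs to $\mathcal W'$. Whether or not $w^\circ\in\mathcal W'$, we therefore have
$$\min_{\mathcal W'}g\le g(w^\circ)+O\big(\Pi(w^\circ)/K^2\big).$$
Now (8) and (C-2) give
$$\mathbb E\Big[1_{\mathcal G}\min_{\mathcal W'}g\Big]\le f^*+O(\varepsilon\Gamma+\eta n).\tag{9}$$

### Stage IV: The anchors determine good coefficients

Fix $(P,x)$. The set $\mathcal W'$ does not depend on Step 2(d). Put $\mu_a=\max_{w\in\mathcal W'}\|z(w)\|_{(a)}$.

Apply Proposition 2 to $\{z(w):w\in\mathcal W'\}$. It gives at most $d$ points $z_l$ of this set such that $\mu_a\le\sum_l\|z_l\|_{(a)}$ for all $a$ simultaneously. By Proposition 1,
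$$\sum_an_aH(\mu_a)\le d^{q-1}\sum_l\sum_an_aH(\|z_l\|_{(a)})\le d^q\Lambda.\tag{10}$$

For $i\in I_a$, write $v_i^\circ=Q_a\xi_i$ with $\|\xi_i\|_\infty\le2$. Call the anchors *close* if $\|\tilde\xi_{ak}-\xi_{i_{ak}}\|_\infty\le2\theta$ for all $a,k$. Given any anchor indices, this has probability at least
$$p_3=(\theta/2)^{dm(A+1)} .$$

**(C-3)** *There is $D\ge0$, depending only on $(P,x)$ and the anchor indices, such that close anchors imply $g(\tilde w)\le\min_{\mathcal W'}g+2D$. Its mean over the indices is $O(\theta K\Lambda)$.*

*Proof.* We compare $\tilde g$ with $g$ on $\mathcal W'$ in two steps. Levels with $n_a=0$ or $\mu_a=0$ cause no error and are omitted.

First replace $\tilde v_{ak}$ by $v^\circ_{i_{ak}}$. For close anchors, each argument of $H$ moves by at most $\theta\mu_a$. Use Proposition 1(b) with $b=|e_{i_{ak}}|+2\mu_a$. The total change is at most
$$D_1=O(\theta)\sum_a\frac{n_a}m\sum_k\big(P_{i_{ak}}H(e_{i_{ak}})+H(\mu_a)\big).$$
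By (10), the mean of $D_1$ is $O(\theta(h+d^q\Lambda))$.

Next put $\psi_i(y)=P_i(H(e_i-y)-H(e_i))$. Up to a term independent of $w$, the function obtained in the first step differs from $g$ by at most $D_2=\sum_an_aY_a$, where
$$Y_a=\max_{w\in\mathcal W'}\Big|\frac1m\sum_k\psi_{i_{ak}}\big(v_{i_{ak}}^{\circ\top}z(w)\big)-\frac1{n_a}\sum_{i\in I_a}\psi_i\big(v_i^{\circ\top}z(w)\big)\Big| .$$
Proposition 1, with $b=|e_i|+\mu_a/\theta$, shows that $\psi_i$ is $L_i$-Lipschitz on $[-\mu_a,\mu_a]$, where
$$L_i\mu_a=4^q\big(\theta P_iH(e_i)+\theta^{1-q}H(\mu_a)\big).$$
Since $\|Q_a^\top z(w)\|_1\le\mu_a/2$ on $\mathcal W'$, Proposition 4 gives
$$\mathbb EY_a\le\frac2m\,\mathbb E\Big\|\sum_k\sigma_kL_{i_{ak}}\mu_a\xi_{i_{ak}}\Big\|_\infty ,$$
where the $\sigma_k$ are independent random signs. Split $L_i\mu_a$ into its two summands. Bound the first by the triangle inequality, and the second by a variance calculation in each of the $d$ coordinates. This yields
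$$\mathbb EY_a=O\Big(\frac\theta{n_a}\sum_{i\in I_a}P_iH(e_i)+\frac{d\,\theta^{1-q}}{\sqrt m}H(\mu_a)\Big).$$
As $\sqrt m\ge\theta^{-q}$, inequality (10) gives $\mathbb ED_2=O(\theta(h+d^{q+1}\Lambda))$.

Take $D=D_1+D_2$. Its mean is $O(\theta K\Lambda)$, since $h\le\Lambda$ and $d^{q+1}\le K$. For close anchors, $\tilde g-g$ is within $D$ of a constant on $\mathcal W'$. The claim follows because $\tilde w$ minimizes $\tilde g$ there. $\square$

By Fubini's theorem, (8) and Markov's inequality, with probability at least $1/2$ the anchor indices satisfy
$$\mathbb E_{P,x}[1_{\mathcal G}D]=O(\theta\varepsilon K^5\Gamma)=O(\varepsilon\Gamma).$$
If the anchors are also close, then (9) and (C-3) give
$$\sum_i\kappa_i(u_i^\circ)=\mathbb E[1_{\mathcal G}\,g(\tilde w)]\le f^*+O(\varepsilon\Gamma+\eta n).$$
The lemma therefore holds with
$$J=\big\lceil2/(p_1p_2p_3)\big\rceil.\tag{11}$$
Since $A=O(\log(1/\eta))$, $m=K^{O(1)}$ and $\eta\le1/2$, we have $J\le\eta^{-K^{O(1)}}$. ∎

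## VIII. Proof of Lemma 4

Choose
$$M=\Big\lceil64\log_2\frac2{\eta\delta}\Big\rceil,\qquad \gamma=\frac{\delta(\eta/3)^{r+1}}{2M(J+1)},\qquad N=\Big\lceil\frac{3\cdot2^q}{\varepsilon\eta}\log\frac2\gamma\Big\rceil.\tag{12}$$
Call an estimate of a mean $\mu$ *accurate* if its error is at most $\varepsilon\mu+\eta$. All averaged variables lie in $[0,2^q]$. By Proposition 5, each estimate is accurate with probability at least $1-\gamma$.

By Markov's inequality, with probability at least $1/2$ at most $2\eta n$ estimates in Step 1 are inaccurate. Then (6) holds. Given these estimates, the guesses are independent, so at least one satisfies the conclusion of Lemma 3 with probability at least $1-1/e$. Fix the first such guess. Its choice does not depend on the samples of Step 3.

For a given row, the probability that some estimate in Step 3 is inaccurate is at most $|\mathcal D|\gamma\le\eta$. With probability at least $1/2$, at most $2\eta n$ rows are affected. Their total cost is $O(\eta n)$. For every other row, comparison with a grid point nearest to $u_i^\circ$ gives
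$$\kappa_i(u_i')\le(1+4\varepsilon)\kappa_i(u_i^\circ)+O(\eta).$$
Since $\tilde w\in\mathcal W$ and $f^*\le\Gamma$,
$$\mathbb E[1_{\mathcal G}\,\ell(U',P,x)]\le\sum_i\kappa_i(u_i')\le f^*+O(\varepsilon\Gamma+\eta n).$$

For the unscreened variant, the left side is $f(U')$. Otherwise, both $1_{\mathcal G}$ and $\ell(U',P,x)$ are nondecreasing in the mask. Proposition 3, applied conditionally on $x$, and (P-2) show that the left side is at least $(1-1/K)f(U')$. As $1/K\le\varepsilon$, the required bound follows.

The total probability is at least $\frac12(1-1/e)\frac12>\frac18$. ∎

## IX. Proof of Theorem 1

With probability at least $1-\delta/2$, all estimates in Step 4 of all rounds are accurate. On this event, the left side of (3) is an upper bound on $F(U')$ and the right side is a lower bound on $F(\hat U)$. The loss therefore never increases. Whether or not (3) holds, accuracy also shows that the next estimate $\hat U^+$ satisfies
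$$F(\hat U^+)\le(1+4\varepsilon)^2F(U')+16\eta$$
for every candidate $U'$.

Call a round successful if the event of Lemma 4 occurs. Each round succeeds with conditional probability at least $1/8$. By Chernoff's bound, at least $M/16\ge\log_2(1/\eta)$ rounds succeed, except with probability $e^{-M/64}\le\delta/2$.

Under (A-3), a successful round gives, for some $c=O(1)$,
$$F(\hat U^+)-F^*\le c\varepsilon\big(F(\hat U)-F^*\big)+c\varepsilon F^*+c\eta .$$
Reduce $\varepsilon$ so that $c\varepsilon\le1/2$. The initial gap is at most $2^q$, so the final gap is at most
$$2^q\eta+2c\varepsilon F^*+2c\eta .$$
For the unscreened variant, one successful round already gives a gap $O(\varepsilon+\eta)$. Returning from the grid to the original $\mathcal W$ adds $O(\eta)$. Rescaling $\varepsilon$ and $\eta$ proves both accuracy statements.

We now count the costs. We have $K\le(2r/(\varepsilon p^r))^{O(1)}$ and $N\le K^{O(1)}\eta^{-1}\log(1/(\eta\delta))$. The parallel implementation uses $3MN$ samples, and the serial one uses $O(MJ|\mathcal D|N)$.

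The two grids have at most $(3r/\eta)^r$ points each. Every test in Step 2(c) is a linear program with $O(r)$ variables and constraints, which can be solved by enumerating vertices. The work is thus at most $n\eta^{-K^{O(1)}}$ per sample, apart from $n^2\mathrm{poly}(r)$ operations per round to compute the layers.

The serial implementation stores a constant number of bases, $O(n)$ labels and estimates, and one guess. The guess occupies $K^{O(1)}\log(1/\eta)$ numbers. ∎

## X. Proofs of Corollaries 1 and 2

**Corollary 1.** By the Borel–Cantelli lemma, almost surely only finitely many runs fail. In the parallel implementation, run $j$ uses at least $2^j$ and at most $O(Cj^22^j)$ samples. If $j$ is the last run completed by time $t$, then $j\le\log_2t$ and $t=O(Cj^22^j)$. Hence $2^{-j}=O(C\log^2t/t)$.

In the serial implementation $t\le2^{O(Cj)}$, which gives the second rate. In the unscreened variant the gap after run $j$ is eventually at most $2^{1-j}$. The assertion about limit points follows from the continuity of $f$. ∎

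**Corollary 2.** If $\operatorname{rank}X\le r$, return $X$. Otherwise let $L^*$ be an optimum, which exists because $H$ is coercive. Comparison with the zero matrix gives
$$H(X_{ij}-L^*_{ij})\le nn'H(\Delta)\le H(nn'\Delta).$$
By (A-2), $H$ is strictly increasing on $[0,\infty)$, so $|L^*_{ij}|\le2nn'\Delta$. Proposition 2, applied to the rows of $L^*$, gives $L^*=UW$ with $U\in\mathcal U$. Every column of $W$ has $\ell_1$-norm at most $b=2rnn'\Delta$.

Let $x$ be a uniformly chosen column of $X/b$, take $p=1$, and use the loss $H(by)/H(b)$. The optimal cost is then $nn'H(b)F^*$.

The matrix $X$ has a nonsingular integer submatrix of order $r+1$. Its smallest singular value is at least $((r+1)\Delta)^{-r}$. Some entry of $X-L^*$ therefore has modulus at least $\zeta=((r+1)\Delta)^{-r-1}$, and (A-2) gives
$$F^*\ge(\zeta/b)^q/(nn').$$
Apply Theorem 1 with $\delta=0.01$ and with $\eta$ equal to $\varepsilon$ times this lower bound. Then fit each column over the coefficient grid. The resulting factor is $1+O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

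## XI. Technical Propositions

**Proposition 1.** *Under (A-2):*

*(a) $H(y_1+\dots+y_k)\le k^{q-1}\sum_lH(y_l)$.*

*(b) For $b>0$, the function $H$ is Lipschitz on $[-b,b]$ with constant $2^qH(b)/b$.*

*Proof.* Part (a) follows from Jensen's inequality and the growth condition. By convexity, all slopes on $[-b,b]$ have modulus at most $(H(2b)-H(b))/b$, which gives (b). $\square$

**Proposition 2** (Barycentric spanners [23]). *Every nonempty compact set $S\subset\mathbb R^d$ contains at most $d$ points that express each point of $S$ as a linear combination with coefficients in $[-1,1]$. For finite $S$, such points with coefficients in $[-2,2]$ can be found in $|S|\,\mathrm{poly}(d)$ operations.*

**Proposition 3** (Harris's inequality [25]). *If $Y$ and $Y'$ are nondecreasing functions of finitely many independent Bernoulli variables, then $\mathbb E[YY']\ge\mathbb EY\,\mathbb EY'$.*

**Proposition 4** (Symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12]). *Let $i_1,\dots,i_m$ be i.i.d. uniform on a finite set $I$, and let $w$ range over a finite set. For each $i\in I$, suppose that $\psi_i(0)=0$ and that $\psi_i$ is $L_i$-Lipschitz on an interval containing $0$ and all the numbers $y_i(w)$. Then, with independent uniform signs $\sigma_k$,*
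$$\mathbb E\max_w\Big|\frac1m\sum_k\psi_{i_k}(y_{i_k}(w))-\frac1{|I|}\sum_{i\in I}\psi_i(y_i(w))\Big|\le\frac4m\,\mathbb E\max_w\Big|\sum_k\sigma_kL_{i_k}y_{i_k}(w)\Big| .$$

**Proposition 5.** *Let $\bar Y$ be the average of $N$ i.i.d. variables in $[0,B]$ with mean $\mu$. For $\varepsilon\in(0,1]$ and $\eta>0$,*
$$\Pr(|\bar Y-\mu|>\varepsilon\mu+\eta)\le2e^{-N\varepsilon\eta/(3B)} .$$

*Proof.* Put $y=\varepsilon\mu+\eta$. Bernstein's inequality gives the bound $2\exp(-Ny^2/(2B\mu+2By/3))$. Now use $\mu\le y/\varepsilon$ and $y\ge\eta$. $\square$

## XII. Conclusions

For fixed rank and observation rate, the loss used by PETRELS-ADMM can be minimized globally to any fixed relative accuracy, in one pass and in polynomial time. The remaining additive error decays like $1/t$ up to logarithms. We leave open whether the degree of the running time can be made independent of $r$ and $\varepsilon$, and whether its dependence on $p^{-r}$ can be reduced to a polynomial in $r/p$.
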